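# Which Orders Can a Neural Pairwise Ranker Approximate? A Complete Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DirectRanker of Köppel et al., which includes RankNet, compares two documents through the difference of their scores. Its authors showed that it approximates certain continuous orders on convex open feature spaces. We replace this sufficient condition by a necessary and sufficient one, valid on every σ-compact feature space. There is a sequence of DirectRankers that eventually ranks each non-equivalent pair correctly if and only if some $F_\sigma$ relation lies between the strict and the weak order. Consequently, the DirectRanker approximates every order that any continuous pairwise model approximates in this sense, whether or not the order has a utility function. We also determine all pointwise limits of the model's outputs.

## 1 Introduction

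A pairwise ranker receives two feature vectors and decides which belongs to the more relevant document. RankNet [3] and the DirectRanker [10] do so by computing a score $g$ for each document and returning a function of $g(x)-g(y)$. This makes their decisions transitive. It also raises the question of which orders are lost by using a score instead of a general function of two documents.

The main approximation result of Köppel et al. [10, Theorem 4] has three hypotheses. The feature space is convex and open, the sets of documents strictly above and strictly below each document are open, and the distance between relevance classes is a metric. The proof constructs a continuous *utility function*, that is, a real function that induces the order, and approximates it by a network. This method cannot reach orders without a utility function, such as the lexicographic order. Yet the scores $g_k(x)=kx_1+x_2$ eventually rank every pair in the lexicographic plane correctly. The existence of a utility function is therefore not the right criterion.

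We determine the right one. The contributions of this paper are:

1. We prove that DirectRankers can sort an order in the limit exactly when some $F_\sigma$ relation contains its strict part and is contained in the order (Theorem 2, our main result). The feature space only has to be σ-compact, and no regularity of the order is presupposed.
2. We show that the same condition governs arbitrary continuous pairwise models, including non-transitive ones. Hence the score architecture loses no orders.
3. We show that the pointwise limits of DirectRankers with tanh output are exactly the functions of Baire class one that satisfy a single cubic identity (Theorem 1).
4. We show by examples that the second statement fails without σ-compactness and fails for partial orders.

Section 2 reviews earlier work. Section 3 contains the theorems and their proofs. Section 4 compares them with known guarantees and examines the hypotheses, and Section 5 concludes.

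## 2 Related Work

Köppel et al. [10] prove that the DirectRanker always defines an order. They prove approximability on uniformly discrete spaces and under the hypotheses above. Neural comparators that do not pass through a score were studied by Rigutini et al. [17].

The strongest general guarantees that we know of for all pairs of documents come from utility theory. By the theorems of Eilenberg [7] and Debreu [5,6], an order on a subset of $\mathbb R^n$ with open strict upper and lower sets has a continuous utility function. This already removes the convexity and metric hypotheses of [10]. Rader [16] obtains an upper semicontinuous utility function when only the strict lower sets are open. More generally, universal approximation applies whenever some utility function is a pointwise limit of continuous functions. Harrington, Marker and Shelah [9] embed Borel linear orders in lexicographic products, but their embeddings are only Borel and do not provide continuous scores.

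The identity in Theorem 1 is Luce's product rule [12]. On finite sets, the description of limits of positive choice probabilities is classical, see Myerson [14]. Cerreia-Vioglio et al. [4] describe Luce rules with zero probabilities on arbitrary sets. They write such a rule as a limit of logit rules when its underlying order has a utility function, without requiring continuous scores. In preference learning, Pukdee et al. [15] characterize representability by score differences, and Luo et al. [13] give learning guarantees for smooth rewards. Wills et al. [19] bound the approximation error under a fixed distribution, assuming square-integrable log-odds, which excludes deterministic preferences. Our results allow deterministic preferences and have no exceptional null set.

Our tools come from dynamics. Lemma 1 is a standard Hahn–Banach duality between potentials and cycles, in the manner of Sullivan [18]. Lemma 2 uses the usual extreme point and truncation arguments of ergodic theory. Scores that decrease along a relation are Lyapunov functions, for which recurrence is the classical obstruction [1]. The main new step is Lemma 3, which overcomes this obstruction for sequences of scores. Its alternation of waiting and advancing borrows from priority arguments in computability theory.

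## 3 Approximation by the DirectRanker

Throughout this section, the feature space $\mathcal F\subset\mathbb R^n$ is *σ-compact*, that is, a countable union of compact sets. Open, closed and countable sets qualify. A subset of $\mathcal F\times\mathcal F$ is $F_\sigma$ if it is a countable union of relatively closed sets, or equivalently of compact sets. It is $G_\delta$ if its complement is $F_\sigma$.

As in [10], an *order* is a relation $\succeq$ on $\mathcal F$ such that, for all $x,y,z$:

- (A) $x\succeq x$;
- (B) $x\succeq y$ or $y\succeq x$;
- (C) $x\succeq y$ and $y\succeq z$ imply $x\succeq z$.

We write $x\succ y$ if $y\succeq x$ fails, and $x\sim y$ if $x\succeq y\succeq x$. Relations are identified with sets of pairs.

Let $\mathcal G$ be any class of continuous functions $\mathbb R^n\to\mathbb R$ whose restrictions are uniformly dense in $C(X)$ for every compact $X$. Networks with one hidden layer and a continuous non-polynomial activation form such a class [11]. A *DirectRanker* is a function
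$$r(x,y)=\tau\big(g(x)-g(y)\big),\qquad g\in\mathcal G,$$
where the fixed output activation $\tau$ is odd and preserves signs.

**Definition.** A sequence of functions $\rho_k:\mathcal F\times\mathcal F\to\mathbb R$ *sorts $\succeq$ in the limit* if, whenever $x\succ y$, we have $\rho_k(x,y)>0>\rho_k(y,x)$ for all sufficiently large $k$.

Every finite list of documents is then sorted perfectly from some $k$ on. As in [10], the arrangement of equally relevant documents does not matter. Pointwise convergence is unavoidable here, since a locally uniform limit of continuous rankers can only represent a closed order.

### 3.1 Fitting Compact Sets of Comparisons

Let $Y\subset\mathcal F\times\mathcal F\times\mathbb R$ be compact. We say that $g$ *fits* $Y$ if $g(x)-g(y)>q$ for all $(x,y,q)\in Y$. A *circulation* on $Y$ is a Borel probability measure on $Y$ under which the coordinates $x$ and $y$ have the same law. The circulations form a weak-\* compact convex set, possibly empty.

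**Lemma 1.** *If no $g\in\mathcal G$ fits $Y$, then there is an extreme circulation $\mu$ on $Y$ with $\int q\,d\mu\ge0$.*

*Proof.* Let $X$ be the union of the first two projections of $Y$. In $C(Y)$, let $L$ be the subspace of functions $g(x)-g(y)$ with $g\in C(X)$, and let $O=\{h:h>q\text{ on }Y\}$. The set $O$ is open and convex. By the density of $\mathcal G$, the hypothesis gives $L\cap O=\emptyset$.

The Hahn–Banach and Riesz theorems yield a signed measure $\mu$ whose integral vanishes on $L$ and is positive on $O$. Adding a nonnegative function preserves $O$, so $\mu$ is a positive measure, and we normalize it. It is a circulation because it annihilates $L$. Since $q+\varepsilon\in O$ for all $\varepsilon>0$, we have $\int q\,d\mu\ge0$.

The circulations maximizing $\int q\,d\mu$ form a nonempty compact face, which contains an extreme point by the Krein–Milman theorem. ∎

Call $d:\mathcal F\times\mathcal F\to[-\infty,\infty]$ *additive* if $d(y,x)=-d(x,y)$ and
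$$d(x,z)=d(x,y)+d(y,z)$$
whenever the two summands are not opposite infinities.

**Lemma 2.** *Let $d$ be Borel and additive, and let $Y$ be compact with $q<d(x,y)$ for all $(x,y,q)\in Y$. Then some $g\in\mathcal G$ fits $Y$.*

*Proof.* Suppose not. Take $\mu$ from Lemma 1 and let $\nu$ be the common law of $x$ and $y$. Call a Borel set $A\subset\mathcal F$ *upper* if $y\in A$ and $d(x,y)>-\infty$ imply $x\in A$.

First, every upper set has measure $0$ or $1$. Indeed, $1_A(x)\ge1_A(y)$ on $Y$ and both sides have the same integral, so they agree almost everywhere. If $0<\nu(A)<1$, conditioning $\mu$ on $x\in A$ and on $x\notin A$ therefore gives two different circulations. This contradicts extremality.

Next, put
$$a(z)=\nu\{x:d(x,z)>-\infty\},\qquad b(z)=\nu\{x:d(x,z)=\infty\}.$$
By additivity both sets are upper, so $a$ and $b$ are Borel functions with values in $\{0,1\}$, and $b\le a$. If $d(z',z)>-\infty$, additivity also gives $a(z')\le a(z)$ and $b(z')\le b(z)$. Hence $\{a=0\}$ and $\{b=0\}$ are upper, and $\int a\,d\nu$ and $\int b\,d\nu$ lie in $\{0,1\}$. Fubini's theorem and antisymmetry give
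$$\int a\,d\nu+\int b\,d\nu=(\nu\otimes\nu)\{d>-\infty\}+(\nu\otimes\nu)\{d=-\infty\}=1.$$
Thus some $z$ has $a(z)=1$ and $b(z)=0$. The function $u=d(\cdot,z)$ is then finite $\nu$-almost everywhere, and $d(x,y)=u(x)-u(y)$ holds $\mu$-almost everywhere.

Finally, let $u_N$ be $u$ truncated to $[-N,N]$. The function $u_N(x)-u_N(y)$ has $\mu$-integral zero. It is almost everywhere at least $\min(0,q)$, which is bounded on $Y$. Fatou's lemma gives $\int d(x,y)\,d\mu\le0$. As $q<d(x,y)$ on $Y$, we obtain $\int q\,d\mu<0$, a contradiction. ∎

### 3.2 Limits of the Output

In this subsection $\tau=\tanh$, which is RankNet up to a rescaling of the score. A function is of *Baire class one* if it is a pointwise limit of continuous functions.

**Theorem 1.** *A function $r:\mathcal F\times\mathcal F\to[-1,1]$ is the pointwise limit of a sequence of DirectRankers if and only if it is of Baire class one and, for all $x,y,z$,*
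$$r(x,y)+r(y,z)+r(z,x)+r(x,y)\,r(y,z)\,r(z,x)=0.\tag{1}$$
*Given countably many compact sets of pairs, to each of which $r$ restricts continuously, the convergence can be made uniform on each of them.*

*Proof.* Every DirectRanker is continuous and satisfies (1) by the addition formula for tanh. This proves necessity.

For sufficiency, setting $x=y=z$ in (1) gives $r(x,x)=0$. Setting $z=x$ then gives $r(y,x)=-r(x,y)$. Hence (1) reads
$$r(x,z)\big(1+r(x,y)r(y,z)\big)=r(x,y)+r(y,z).$$
It follows that $d=\operatorname{artanh}r$ is additive, where $\operatorname{artanh}(\pm1)=\pm\infty$. If $r$ is the limit of continuous functions $\rho_k$, then
$$\{r>c\}=\bigcup_{l,N\ge1}\ \bigcap_{k\ge N}\{\rho_k\ge c+1/l\}$$
is $F_\sigma$. So $d$ is Borel, and
$$H=\{(x,y,q):q\in\mathbb Q,\ q<d(x,y)\}$$
is the union of a countable list of compact sets. For each given compact set $C$, and for its reflection in the diagonal, add to this list the compact subsets
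$$\{(x,y,q):(x,y)\in C,\ d(x,y)\ge q'\}\qquad(q<q'\text{ rational})$$
of $H$. By Lemma 2, some $g_k\in\mathcal G$ fits the union of the first $k$ sets of the list.

For every pair we get $\liminf_k\big(g_k(x)-g_k(y)\big)\ge d(x,y)$. Exchanging $x$ and $y$ bounds the upper limit by $d(x,y)$. Thus $r_k=\tanh(g_k(x)-g_k(y))$ converges to $r$.

For uniformity on $C$, choose rationals $q_1<\dots<q_N$, with $N\ge2$, whose images under tanh cut $[-1,1]$ into intervals shorter than $\varepsilon$. For large $k$, all $(x,y)\in C$ and all $i<N$, the inequality $d(x,y)\ge q_{i+1}$ implies $g_k(x)-g_k(y)>q_i$. Hence $r_k>r-2\varepsilon$ on $C$. The same argument on the reflection of $C$ gives $r_k<r+2\varepsilon$ on $C$. ∎

### 3.3 Removing Cycles

Theorem 1 does not settle which orders can be sorted. A general pairwise model may oscillate forever on equivalent documents, or it may settle on cyclic decisions among them. To imitate it by scores we must break these cycles, while disturbing each strict comparison only finitely often.

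Let $R$ be a relation on $\mathcal F$. Call a pair $(x,y)\in R$ *firm* if

- (F1) there is no finite $R$-path from $y$ to $x$;
- (F2) every $p\in\mathcal F$ satisfies $(x,p)\in R$ or $(p,y)\in R$.

**Lemma 3.** *Let $R$ be $F_\sigma$. There are compact sets $Q_k\subset R$ such that every firm pair lies in $Q_k$ for all large $k$, and no $Q_k$ admits a sequence $(x_t)_{t\in\mathbb Z}$ with $(x_t,x_{t+1})\in Q_k$ for all $t$.*

*Proof.* At each stage we delete an open set of edges that meets every infinite walk. We arrange that an edge deleted infinitely often violates (F1) or (F2).

**Edges and walks.** Write $R=\bigcup_{m\ge1}K_m$ with $K_m$ compact, and let
$$E=\{(x,y,m):(x,y)\in K_m\}\subset\mathbb R^{2n+1}.$$
An *edge* $e=(x,y,m)$ has tail $e^-=x$, head $e^+=y$ and label $m$. A *$k$-small* set, for $k\ge1$, is a relatively open subset of $E$ of diameter less than $2^{-k}$. Its edges share one label, so its closure is a compact subset of $E$.

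Let $E_k$ be the compact set of edges with label at most $k$. Let $\Omega_k$ be the set of *walks* in $E_k$, that is, of sequences $\omega\in E_k^{\mathbb Z}$ with $\omega_t^+=\omega_{t+1}^-$. It is compact and shift-invariant, and $\Omega_0=\emptyset$.

Call a walk *recurrent* if it visits every neighborhood of each of its edges at arbitrarily large positive and negative times. Birkhoff's theorem [2] states that a homeomorphism of a nonempty compact metric space has a point that returns to each of its neighborhoods with bounded gaps. Hence every nonempty closed shift-invariant subset of $\Omega_k$ contains a recurrent walk.

For $l\ge1$, define closed subsets of $E\times E$ by
$$T_{2l-1}=\{(e,f):(e^-,f^-)\in K_l\},\qquad T_{2l}=\{(e,f):(f^-,e^+)\in K_l\}.$$

**Patterns.** A *pattern* $\pi$ of stage $k$ consists of

- a finite interval $I\subset\mathbb Z$ and a $k$-small set $V_t$ for each $t\in I$;
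- a set $D\subset I$ of *marks*, a *pivot* $s\in I$ and a *counter* $j\ge1$.

We require $s<0=\min D$ if $j$ is odd, and $s>0=\max D$ if $j$ is even. A walk *matches* $\pi$ if $\omega_t\in V_t$ for all $t\in I$. Put $Z(\pi)=\bigcup_{t\in D}V_t$ and $U(\pi)=V_s$.

We construct finite families $\Pi_k$ of patterns of stage $k$ such that
$$\text{every walk in }\Omega_k\text{ has a shift that matches a pattern in }\Pi_k.\tag{2}$$
Start with $\Pi_0=\emptyset$. Given $\Pi_{k-1}$, we attach a pattern $\pi'$ to each recurrent $\omega\in\Omega_k$ by one of three steps. In each step, $I'$ is the smallest interval containing the positions mentioned. Any unspecified set $V'_t$ is a $k$-small neighborhood of $\omega_t$.

*Start.* If $\omega\notin\Omega_{k-1}$, shift it so that $\omega_0$ has label $k$. Take $D'=\{0\}$, $s'=-1$ and $j'=1$. This pattern has no parent.

Otherwise, use (2) to shift $\omega$ so that it matches some $\pi\in\Pi_{k-1}$, with data $I,V_t,D,s,j$. We call $\pi$ the *parent* of $\pi'$ and apply one of the following steps.

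*Advance.* Suppose that $(\omega_t,\omega_s)\notin T_j$ for some $t\in D$. Choose $k$-small sets $V\ni\omega_t$ and $U\ni\omega_s$ with
$$\overline V\subset V_t,\qquad \overline U\subset V_s,\qquad (V\times U)\cap T_j=\emptyset.$$
Shift $\omega$ so that position $t$ becomes $0$. By recurrence, there is $s'\ne0$ with $\omega_{s'}\in U$ and with the sign required for the counter $j+1$. Take $j'=j+1$, $D'=\{0\}$, $V'_0=V$ and $V'_{s'}=U$.

*Wait.* Suppose that $(\omega_t,\omega_s)\in T_j$ for all $t\in D$. For each $t\in I$, choose a $k$-small set $V'_t\ni\omega_t$ with closure in $V_t$. By recurrence, there is $t'\notin I$, of sign opposite to $s$, with $\omega_{t'}\in V'_0$. Take $j'=j$, $s'=s$, $D'=D\cup\{t'\}$ and $V'_{t'}=V'_0$.

In every case the shifted walk matches $\pi'$, and we call it the *witness* of $\pi'$. If $\pi'$ has parent $\pi$, then
$$Z(\pi')\subset Z(\pi),\qquad\overline{U(\pi')}\subset U(\pi).\tag{3}$$

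The walks with a shift matching a given $\pi'$ form an open shift-invariant subset of $\Omega_k$. These subsets cover all recurrent walks. The complement of their union is closed and invariant, so it is empty by Birkhoff's theorem. A finite subcover defines $\Pi_k$, each pattern being kept with its parent and witness. This establishes (2).

**The sets $Q_k$.** Let $Z_k=\bigcup_{\pi\in\Pi_k}Z(\pi)$ and
$$Q_k=\{(e^-,e^+):e\in E_k\setminus Z_k\}.$$
This set is compact. A two-sided infinite path in $Q_k$ would lift to a walk in $\Omega_k$ avoiding $Z_k$, which (2) excludes.

Now let $(x,y)\in K_m$ be firm and put $e=(x,y,m)$. It remains to show that $e\in Z_k$ for only finitely many $k$. Suppose otherwise. The patterns with $e\in Z(\pi)$ then form an infinite family, which is closed under taking parents by (3). Its parentless members have stage $m$, since a start at stage $k$ marks only edges of label $k$. Each stage is finite, so König's lemma gives an infinite chain $\pi_m,\pi_{m+1},\dots$ in this family, each the parent of the next. There are two cases.

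**Case 1: the chain advances infinitely often.** By (3) and compactness, some edge $f$ lies in every $U(\pi_k)$. For every $j\ge1$ the chain contains an advance from $j$ to $j+1$. At that step $e\in V$ and $f\in U$, so $(e,f)\notin T_j$. Therefore the point $p=f^-\in\mathcal F$ satisfies $(x,p)\notin R$ and $(p,y)\notin R$. This contradicts (F2).

**Case 2: from some stage on, the chain only waits.** Discard the earlier stages. Then $j$ and $s$ are constant, marks are never removed, and the intervals increase to a half-line $J$. Write $V_t^k$ for the sets of $\pi_k$ and $\omega^k$ for its witness.

For each $t\in J$, the sets $V_t^k$ shrink to a single edge $\eta_t\in E$, and $\omega_t^k\to\eta_t$. Hence $\eta_t^+=\eta_{t+1}^-$ along $J$. For each mark $t$, the waiting condition gives $(\omega_t^k,\omega_s^k)\in T_j$ for all large $k$. Since $T_j$ is closed,
$$(\eta_t,\eta_s)\in T_j\quad\text{for every mark }t.\tag{4}$$

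We claim that $e=\eta_t$ for some mark $t$. This is clear if $e=\eta_0$, so assume $e\ne\eta_0$. All sets attached to a mark created at stage $k$ lie in $V_0^k$, and hence within distance $2^{-k}$ of $\eta_0$. So only finitely many marks ever have a set containing $e$. As $e\in Z(\pi_k)$ for all $k$, one mark $t$ has $e\in V_t^k$ infinitely often, and then $e=\eta_t$.

If $j$ is odd, choose a mark $t'>t$, so that $s<t<t'$. By (4), $(\eta_{t'}^-,\eta_s^-)\in R$, and
$$y=\eta_t^+\to\dots\to\eta_{t'}^-\to\eta_s^-\to\dots\to\eta_t^-=x$$
is an $R$-path. If $j$ is even, choose a mark $t'<t$, so that $t'<t<s$. By (4), $(\eta_s^-,\eta_{t'}^+)\in R$, and
$$y=\eta_t^+\to\dots\to\eta_s^-\to\eta_{t'}^+\to\dots\to\eta_t^-=x$$
is an $R$-path. Both contradict (F1). ∎

### 3.4 The Approximable Orders

We can now prove the main result.

**Theorem 2.** *Let $\mathcal F\subset\mathbb R^n$ be σ-compact and let $\succeq$ satisfy (A)–(C). The following are equivalent:*

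- *(i) Some sequence of DirectRankers sorts $\succeq$ in the limit.*
- *(ii) Some sequence of continuous functions $\rho_k:\mathcal F\times\mathcal F\to\mathbb R$ sorts $\succeq$ in the limit.*
- *(iii) There is an $F_\sigma$ relation $R$ with ${\succ}\subset R\subset{\succeq}$.*
- *(iv) There are $g_k\in\mathcal G$ with $g_k(x)-g_k(y)\to\infty$ whenever $x\succ y$.*

*Proof.* (i) ⇒ (ii). Take $\rho_k(x,y)=g_k(x)-g_k(y)$, where $g_k$ is the score of the $k$-th ranker.

(ii) ⇒ (iii). The relation $R=\bigcup_N\bigcap_{k\ge N}\{\rho_k\ge0\}$ is $F_\sigma$ and contains $\succ$. If $y\succ x$, then $\rho_k(x,y)<0$ for large $k$, so $(x,y)\notin R$. Hence $R\subset{\succeq}$.

(iii) ⇒ (iv). Every pair with $x\succ y$ is firm. Indeed, an $R$-path from $y$ to $x$ would give $y\succeq x$ by (C), which proves (F1). For any $p$, either $x\succ p$, or else $p\succeq x$ and hence $p\succ y$. This proves (F2).

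Take $Q_k$ from Lemma 3 and let $Y_k=Q_k\times\{k\}$. Suppose that $Y_k$ carries a circulation with marginal $\nu$. Its support is compact and nonempty, and its first two projections both equal the support of $\nu$. So every pair in the support has a successor and a predecessor in the support. This yields a two-sided infinite path in $Q_k$, which is impossible.

By Lemma 1, some $g_k\in\mathcal G$ therefore satisfies $g_k(x)-g_k(y)>k$ on $Q_k$. Each strict pair lies in $Q_k$ for all large $k$, and (iv) follows.

(iv) ⇒ (i). This holds because $\tau$ preserves signs. ∎

The scores in this proof depend only on $R$. Thus, for any sequence of continuous pairwise models, a single sequence of DirectRankers sorts all the orders that it sorts.

## 4 Consequences and Examples

We first compare the theorems with the guarantees of Section 2, and then examine their hypotheses.

### 4.1 Comparison to Earlier Guarantees

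**Corollary 1.** *Let $\succeq$ be an order on a σ-compact feature space.*

- *(a) If $\succeq$ is $F_\sigma$ or $G_\delta$, then DirectRankers sort it in the limit.*
- *(b) If $\sim$ is $G_\delta$, in particular if there are no ties, then DirectRankers sort $\succeq$ in the limit if and only if $\succ$ is $F_\sigma$.*
- *(c) Let $\tau=\tanh$. There are DirectRankers converging to $1$ on $\succ$ and to $0$ on $\sim$ if and only if both $\succ$ and $\sim$ are $F_\sigma$.*

*Proof.* For (a), take $R={\succeq}$ or $R={\succ}$, respectively, in Theorem 2. For (b), any $R$ as in (iii) satisfies ${\succ}=R\setminus{\sim}$, which is then $F_\sigma$.

For (c), let $r(x,y)$ be $1$, $0$ or $-1$ according as $x\succ y$, $x\sim y$ or $y\succ x$. The three values in (1) are either all zero or include both $1$ and $-1$, so (1) holds. If $r$ is of Baire class one, its three level sets are $F_\sigma$. Conversely, if they are $F_\sigma$, exhaust them by increasing compact sets. Tietze's extension theorem then gives continuous functions converging to $r$. Now apply Theorem 1. ∎

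Part (c) covers every order on a countable space, and hence the setting of [10, Theorem 3]. It also covers the setting of [10, Theorem 4], where $\succ$ is open and $\sim$ is closed. There, Theorem 1 applied to $\tanh(u(x)-u(y))$, with $u$ a continuous utility function, retains uniform convergence on compact sets. Part (a) covers Rader's orders and all orders with a utility function of Baire class one.

The corollary needs no utility function, however. For example, suppose that an order on $\mathbb R^n$ is decided by a program that uses real arithmetic and sign tests and always terminates. The program has countably many finite computation paths, and each is followed on a semialgebraic set of inputs. So $\succ$ and $\sim$ are $F_\sigma$, and (c) applies.

Condition (iii) is weaker still than the hypothesis of (a). Consider the order on $\mathbb R$ with two relevance classes, the rationals above the irrationals. By Baire's theorem it is neither $F_\sigma$ nor $G_\delta$, but $R=\mathbb Q\times\mathbb R$ satisfies (iii).

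### 4.2 Sensitivity to the Hypotheses

Condition (iii) can fail even when every upper and lower set is a finite union of intervals. Order $[0,1]\times\{0,1\}$ by the first coordinate, and break ties by $(a,1)\succ(a,0)$ for rational $a$ and $(a,0)\succ(a,1)$ for irrational $a$. For $R$ as in (iii), the set $\{a:((a,0),(a,1))\in R\}$ would be $F_\sigma$ and equal to the irrationals in $[0,1]$, which is impossible. No sequence of continuous pairwise models sorts this order.

The next two propositions show that the equivalence of (i) and (ii) depends on the assumptions. Both use the following fact. An asymmetric σ-compact relation is always sorted in the limit by continuous pairwise models: exhaust it by increasing compact sets $K_k$, and let $\rho_k$ equal $1$ on $K_k$ and $-1$ on its reflection.

**Proposition 1.** *There is an order without ties on a Borel set $\mathcal F\subset\mathbb R^3$ that satisfies (ii) but not (i).*

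*Proof.* Partition the plane into
$$B_1=(\mathbb R\setminus\mathbb Q)\times\mathbb R,\qquad B_2=\mathbb Q\times(\mathbb R\setminus\mathbb Q),\qquad B_3=\mathbb Q^2.$$
Read indices $i\in\{1,2,3\}$ cyclically. Let $\mathcal F$ consist of the points $(z,i)$ and $(z,i+1)$ with $z\in B_i$. On $\mathbb R^2\times\{1,2,3\}$, relate $(z,i)$ to $(z',i')$ if $z$ is lexicographically larger than $z'$, or if $z=z'$ and $i'=i+1$. This relation is asymmetric and σ-compact, and it restricts to a strict linear order on $\mathcal F$. Hence (ii) holds.

Suppose that scores $g_k\in\mathcal G$ sort this order in the limit. Then
$$A_i=\{z\in\mathbb R^2:g_k(z,i)\ge g_k(z,i+1)\text{ for all large }k\}$$
is an $F_\sigma$ set containing $B_i$. By Baire's theorem, $A_1$ has nonempty interior, so it contains a vertical segment with rational first coordinate. By Baire's theorem on that segment, $A_2$ contains a subsegment. This subsegment contains a point $z\in B_3$. For large $k$ we obtain
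$$g_k(z,1)\ge g_k(z,2)\ge g_k(z,3)>g_k(z,1),$$
a contradiction. ∎

**Proposition 2.** *There is an $F_\sigma$ strict partial order on a σ-compact feature space that continuous pairwise models sort in the limit, but DirectRankers do not.*

*Proof.* Embed the torus $\mathbb R^2/\mathbb Z^2$ in $\mathbb R^4$, and let $\lambda$ be its Haar measure. The maps $S_1(a,b)=(a+b,b)$ and $S_2(a,b)=(a,a+b)$ preserve $\lambda$. Gabber and Galil [8] proved that there is $c>0$ such that all measurable $A$ satisfy
$$\sum_{i=1}^2\lambda(A\setminus S_i^{-1}A)\ge c\,\lambda(A)\big(1-\lambda(A)\big).\tag{5}$$
A nonempty word in $S_1,S_2$ is given by a matrix other than the identity, so its fixed points form a null set. Choose a σ-compact set $\mathcal F$ of full measure that avoids all these fixed points. For $x,y\in\mathcal F$, put $x\succ y$ if a nonempty word maps $x$ to $y$. This is an $F_\sigma$ strict partial order.

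Suppose that scores $g_k$ sort it in the limit. Then
$$\varepsilon_k=\sum_{i=1}^2\lambda\{x:g_k(x)\le g_k(S_ix)\}\to0.$$
Let $t_k$ be a median of $g_k$. For both $A=\{g_k<t_k\}$ and $A=\{g_k\le t_k\}$, the left side of (5) is at most $\varepsilon_k$. So the measures of these sets tend to $0$ and $1$, respectively, and $\lambda\{g_k=t_k\}\to1$. Then $g_k(x)=g_k(S_1x)$ with probability tending to one, which contradicts $\varepsilon_k\to0$. ∎

## 5 Discussion and Conclusions

On a σ-compact feature space, the DirectRanker sorts an order in the limit exactly when an $F_\sigma$ relation lies between its strict and weak parts. Convexity, continuity and the existence of a utility function are all unnecessary. The condition cannot be weakened by changing the architecture, because it is already necessary for arbitrary continuous pairwise models. With tanh output, the product rule is the only restriction that the score architecture adds on the limiting values.

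These results concern expressive power. They give no bounds on network size, and they do not show that a particular training procedure finds the approximating networks. Such bounds for concrete classes of discontinuous orders are a natural next question.
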